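# THE PRICE OF FINITE-ORDER INDEPENDENCE IN ADAPTIVE FILTERING

Claude

*Autonomous unpublished manuscript*

The algorithm $h_{k+1}=h_k+\mu_k(b_k-A_kh_k)$ is known to converge in $r^{\rm th}$ mean when its data are only multiplicative of a suitable finite order. We determine the cost of this weak assumption when the dimension is unrestricted. Suppose that $0\le A_k\le I$ has a constant mean at least $I/\kappa$, that the data are noiseless, and that the gains are non-random numbers in $(0,1]$. For data multiplicative of order $2q$, the best gains need, in the worst case and up to absolute constants, $\kappa^{1+1/(2^{q+1}-2)}$ steps to halve the root mean square error. Independent data need only order $\kappa$. For gains $\mu k^{-\alpha}$, the exponent $\alpha=1/(2^{q+1}-1)$ is critical: below it, if $\kappa$ is large, nearly all of the initial error can survive for any prescribed time. For $t$-wise independent data we prove a weaker polynomial lower bound. It shows that $t$ of order $\log\log\kappa$ is necessary, as well as sufficient, for halving the error in $O(\kappa)$ steps.

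KEY WORDS: Adaptive filtering, lower bounds, multiplicative systems, limited independence

## 1 INTRODUCTION

Least-mean-square filters, stochastic gradient descent for least squares and the randomized Kaczmarz method are all instances of

$$h_{k+1}=h_k+\mu_k(b_k-A_kh_k),\qquad k=1,2,3,\ldots,\tag{1}$$

where the $A_k$ are positive semi-definite random matrices and the target is $h_*=[EA_1]^{-1}Eb_1$. Extending work of Watanabe [14], Kouritzin [7] obtained rates of convergence for (1) from a single dependence assumption. Each centered component $\{\tilde a_l\}$ of the data is to satisfy

$$E\Big|\sum_l f_l\tilde a_l\Big|^\delta\le c_\delta\Big(\sum_l f_l^2\Big)^{\delta/2}\quad\text{for all constants }f_l.\tag{2}$$

For bounded $A_k$, gains $\mu_k=k^{-\alpha}$ with $0<\alpha<1$, and $\delta$ large enough in terms of $r$ and $\alpha$, he proved

$$E^{1/r}\|h_k-h_*\|^r\le c\,\mu_k^{1/2}.\tag{3}$$

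A distinctive feature of [7] is that no mixing is needed. Its Examples 1 and 4 admit uncorrelated data and the multiplicative sequences of Longnecker and Serfling [8], which resemble independent data only up to a finite order. The rate (3) is nevertheless that of independent data, and the smallest eigenvalue of $EA_1$ enters only through $c$.

We ask how far this agreement extends. Normalize so that $A_k\le I$ and $EA_k\ge I/\kappa$. For independent noiseless data, the argument of Strohmer and Vershynin [13] shows that $O(\kappa)$ steps halve the error in every dimension. Finite-time bounds for Markovian data are given in [5, 9], and lower bounds in terms of the mixing time in [3]. These results rest on properties of the whole process. To our knowledge, the dependence on $\kappa$ under assumptions of finite order has not been determined.

We show that, for noiseless data multiplicative of order $2q$ and non-random gains in $(0,1]$, the worst-case number of steps over all dimensions is of order

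$$\kappa^{3/2},\ \kappa^{7/6},\ \kappa^{15/14},\ \kappa^{31/30},\ldots\qquad\text{for }q=1,2,3,4,\ldots$$

Thus no fixed order matches independent data, but the excess exponent falls geometrically. A polynomial loss remains for identically distributed, $t$-wise independent data. For such data we also show that the constant in (3) cannot be made independent of the dimension.

The upper bound iterates the auxiliary process of [7], as in the perturbation expansion of Aguech, Moulines and Priouret [1]. The new ingredient is to damp successive terms at doubly exponentially decreasing rates. Both bounds use the energy inequality behind the $H^\infty$ property of Hassibi, Sayed and Kailath [6].

The lower bounds start from the known fact that a slowly turning null space slows (1) down; see Sondhi and Mitra [12] and Chitour, Mason and Prandi [4]. The difficulty is to conceal such a null space from low-order statistics. Think of the slow coordinate as a heat reservoir of capacity $\kappa$ which touches one other coordinate at each step. It loses little heat if that coordinate has been warmed in advance. With gain $1/p$, the warming is efficient if it is spread over $p^2$ steps. The contacts of the warmed coordinate must in turn be warmed over $p^4$ steps, and so on. After $q$ generations about $p^{2^{q+1}-2}$ coordinates are warm, and whatever drives the last generation can be hidden from moments of order $2q$. Equating this count with $\kappa$ gives the exponent.

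Section 2 contains the statements and Section 3 their proofs. Three deterministic lemmas are deferred to Section 4. Section 5 constructs the $t$-wise independent data.

## 2 MAIN RESULTS

Let $q\ge1$ be an integer, let $\kappa\ge1$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$. Throughout, $h_1$ is non-random and the gains $\mu_k$ are non-random numbers in $(0,1]$. They need not be monotone. We use the following conditions.

**(C1)** Each $A_k$ is symmetric with $0\le A_k\le I$, and $EA_k=A_*\ge\kappa^{-1}I$.

**(C2)** $Eb_k=b_*$ and $E\|b_k\|^{2q}<\infty$ for each $k$.

**(C3)** A product of at most $2q$ entries of the $A_k-A_*$ and $b_k-b_*$ has mean zero whenever some time index $k$ occurs in exactly one factor.

*Remark 1* We call (C3) multiplicativity of order $2q$. It is the Type II superorthogonality of Pierce [11], imposed jointly on all entries. For uniformly bounded data it implies (2) with $\delta=2q$, as one sees by expanding the power.

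We make the following definitions.

**(A)** $\beta=\beta_q\triangleq1/(2^{q+1}-2)$.

**(B)** $h_*\triangleq A_*^{-1}b_*$, $g_k\triangleq h_k-h_*$, $z_k\triangleq b_k-A_kh_*$ and $\bar A_k\triangleq A_k-A_*$. The data are *noiseless* if every $z_k=0$. In that case $\|g_k\|$ is non-increasing.

**(C)** $\bar g_1\triangleq g_1$ and $\bar g_{k+1}\triangleq(I-\mu_kA_*)\bar g_k$. Also $\|x\|_r\triangleq E^{1/r}\|x\|^r$.

**(D)** $\mathcal M_q(\kappa)$ is the class of noiseless problems, in any finite dimension, which satisfy (C1–C3) and $\|g_1\|=1$. For $t\ge2$, $\mathcal I_t(\kappa)$ is the subclass of $\mathcal M_{\lfloor t/2\rfloor}(\kappa)$ in which the $A_k$ are identically distributed and any $t$ of them are independent.

**(E)** $n_q(\kappa)$ is the least $n$ for which some gains $\mu_1,\ldots,\mu_n$ give $\|g_{n+1}\|_2\le\frac12$ throughout $\mathcal M_q(\kappa)$. The number $\tilde n_t(\kappa)$ is defined in the same way from $\mathcal I_t(\kappa)$.

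The first two results show that, for a constant gain $\mu$ with total gain $T$, the deciding quantity is $\mu T^\beta$.

**Proposition 2** *Suppose (C1–C3) hold, and that $\|z_k\|_2\le\sigma$ and $\mu_k\le\mu$ for $k\le n$. Suppose also that $\sum_{k\le n}\mu_k\le T$, where $T\ge1$ and $4\mu T^\beta\le1$. Then*

$$\|g_{n+1}-\bar g_{n+1}\|_2\le4(\mu T^\beta)^{1/2}\big(\|g_1\|+\sigma\sqrt T\big).\tag{4}$$

*For noiseless data the assumption $4\mu T^\beta\le1$ can be dropped.*

**Proposition 3** *Let $0<\epsilon<1$ and suppose that $T\triangleq\sum_{k\le n}\mu_k$ satisfies*

$$(T/n)\,T^\beta\ge10^6\epsilon^{-6}.\tag{5}$$

*Then for every $n'\ge n$ there is a problem in $\mathcal M_q(\epsilon^2T/4)$ such that, whatever gains are used after time $n$,*

$$\|g_{n'+1}\|\ge1-\epsilon\quad\text{with probability one.}$$

*Its matrices are identically distributed and satisfy (2) for every $\delta\ge2$, with $c_\delta$ depending only on $q$ and $\delta$.*

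**Corollary 4** *For all $q\ge1$ and $\kappa\ge1$,*

$$10^{-10}\,\kappa^{1+\beta_q}\le n_q(\kappa)\le409\,\kappa^{1+\beta_q}.$$

For the gains $\mu_k=\mu k^{-\alpha}$ with $\mu,\alpha\in(0,1]$, define the worst surviving error by

$$\mathcal R_q(\mu,\alpha)\triangleq\sup_{\kappa\ge1}\ \lim_{n\to\infty}\ \sup_{\mathcal M_q(\kappa)}\|g_n\|_2 .$$

**Corollary 5** *If $\alpha<1/(2^{q+1}-1)$, then $\mathcal R_q(\mu,\alpha)=1$ for every $\mu$. If $\alpha>1/(2^{q+1}-1)$, then $\mathcal R_q(\mu,\alpha)\le c_{q,\alpha}\sqrt\mu$.*

We turn to exact independence of finite order.

**Proposition 6** *Let $t\ge2$ and let the gains be given.*

*(i) If $n\le10^{-8}t^{-3/2}\kappa^{1+1/(t2^{t+3})}$, then some problem in $\mathcal I_t(\kappa)$ has $P(\|g_{n+1}\|\ge0.9)\ge0.8$.*

*(ii) For every $n\ge t$, some problem in $\mathcal I_t(16t+16)$ has*

$$P\big(\|g_{n+1}\|\ge2^{-t}\mu_1\cdots\mu_t\big)\ge\tfrac12(t+1)^{-t}.$$

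**Corollary 7** *Let $\kappa\to\infty$, with $q$ and $t$ depending on $\kappa$. Then $n_q(\kappa)=O(\kappa)$ if and only if $q\ge\log_2\log\kappa-O(1)$. For $\tilde n_t(\kappa)=O(\kappa)$ it is sufficient that $t\ge2\log_2\log\kappa$ and necessary that $t\ge(1-o(1))\log_2\log\kappa$.*

*Example 1* When $q=1$, (C3) says that data at different times are uncorrelated. This is the extreme case of the decaying covariance assumption in [7, Example 1]. Halving the error then takes order $\kappa^{3/2}$ steps, and the critical gain exponent is $1/3$.

*Example 2* Let $t$ be even. The problems in Proposition 6(ii) satisfy (2) with $\delta=t$, in every orthonormal basis, with $c_\delta$ depending only on $t$. Their errors have a lower bound which does not depend on $n$. Hence, for every $\alpha$, $r$ and $\delta$, the constant in [7, Propositions 2 and 4] must depend on $d$, even without noise. For independent noiseless data, by contrast, $E\|g_{k+1}\|^2\le(1-\mu_k/\kappa)E\|g_k\|^2$ in every dimension.

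*Remark 8* The lower bounds are worst-case statements. The data are chosen after the gains, the matrices have high rank, and the dimension grows with the horizon. In particular there is no conflict with (3). We do not determine the exact exponent of $\tilde n_t(\kappa)$, or the behavior at $\alpha=1/(2^{q+1}-1)$.

## 3 PROOF OF PROPOSITIONS 2, 3 AND 6

Every proof exhibits a path $\{y_k\}$ satisfying

$$y_{k+1}=y_k+\mu_k\big(z_k-A_k(y_k-\psi_k)\big)+\zeta_k .\tag{6}$$

We call $\mu_k\langle A_k\psi_k,\psi_k\rangle$ the *cost* of step $k$. Lemma 9 of Section 4 gives

$$\|g_{n+1}-y_{n+1}\|\le\Big(\|g_1-y_1\|^2+\sum_{k\le n}\mu_k\langle A_k\psi_k,\psi_k\rangle\Big)^{1/2}+\sum_{k\le n}\|\zeta_k\|.\tag{7}$$

In the lower bounds $z_k=\zeta_k=0$ and $A_k$ is block diagonal, so costs add over the blocks. Suppose that on some block $A_k=\frac12(I-R)$, with $R$ symmetric and orthogonal, and that $y_{k+1}=Ry_k$. Then (6) holds there with $\psi_k=(1-2/\mu_k)y_k$, and

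$$\text{the cost of the block is at most }\|y_{k+1}-y_k\|^2/\mu_k,\tag{8}$$

the norm being taken over the block.

The lower bounds share the following definitions. They depend on positive integers $J,p,\Gamma$, a number $K\ge1$, and sets $\mathcal T_0,\ldots,\mathcal T_J\subset\{1,\ldots,n\}$.

**(F)** $Q\triangleq12\Gamma p^2$, $N\triangleq Q^{2^J-1}$ and $L_0\triangleq0$. For $1\le j\le J$, $L_j\triangleq Q^{2^{j-1}}/6$ and $m_j\triangleq L_j/\Gamma$. Thus $m_1=2p^2$, $m_{j+1}=6\Gamma m_j^2$ and $6L_J\le N$.

**(G)** $w_k\triangleq\lfloor p\mu_k\rfloor$, $w(B)\triangleq\sum_{k\in B}w_k$, and

$$I_j^\pm(i)\triangleq\{k\in\{1,\ldots,n\}:L_{j-1}<\pm(k-i)\le L_j\}.$$

A time $i\le n$ is *thin* if $w(I_j^\pm(i))<L_j$ for some $1\le j\le J$ and some sign. It is *good* if $i\in\mathcal T_0$ and $w(I_j^\pm(i)\cap\mathcal T_j)\ge m_j$ for all $1\le j\le J$ and both signs.

**(H)** A *word* is a sequence $v=(k_1,\ldots,k_j)$ of length $|v|=j\le J$, with $k_a\in\mathcal T_{a-1}$ and consecutive letters distinct. The empty word is $o$. A word $v$ is *free* at time $k$ if $k\in\mathcal T_{|v|}$ and $v$ does not end in $k$. If moreover $|v|<J$, then $vk$ is a word and $\{v,vk\}$ is a *$k$-pair*. For fixed $k$ the $k$-pairs are disjoint.

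**(I)** On a space with a coordinate $o$, $S$ is the diagonal matrix with $K^{-1/2}$ at $o$ and $1$ elsewhere.

*Proof of Proposition 2* If the data are noiseless and $4\mu T^\beta>1$, the right side of (4) is at least $2\|g_1\|$ and there is nothing to prove. So assume $4\mu T^\beta\le1$, and put

$$\epsilon=2(\mu T^\beta)^{1/2},\qquad G=\|g_1\|+\sigma\sqrt T,\qquad\theta_1=T^{-\beta},\qquad\theta_{j+1}=4\mu\theta_j^2 .$$

Since $4\mu\le T^{-\beta}$, we have $\theta_j\le T^{-\beta(2^j-1)}\le1$. In particular $\theta_q\le T^{-1/2}$.

Let $B_j=A_*$ for $j<q$ and $B_q=I$. Put $u^0_k=\bar g_k$ and $f^0_k=z_k-\bar A_ku^0_k$. For $1\le j\le q$ define

$$u^j_1=0,\qquad u^j_{k+1}=(I-\mu_k\theta_jB_j)u^j_k+\mu_kf^{j-1}_k,\qquad f^j_k=-\theta_j\bar A_ku^j_k .$$

Each entry of $u^j_k$ is a polynomial of degree at most $j$ in the centered data before time $k$. By (C3), the two terms defining $u^j_{k+1}$ are therefore orthogonal in $L^2$. For $u=u^j_k$ with $j<q$, (C3) and $A_k^2\le A_k$ also give

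$$E\|\bar A_ku\|^2=E\|A_ku\|^2-E\|A_*u\|^2\le E\langle A_ku,u\rangle=E\langle A_*u,u\rangle.\tag{9}$$

Set $F_j=\sum_{k\le n}\mu_kE\|f^j_k\|^2$ and $D_j=\sum_{k\le n}\mu_kE\langle B_ju^j_k,u^j_k\rangle$. We have $\|(I-B)x\|^2\le\|x\|^2-\langle Bx,x\rangle$ whenever $0\le B\le I$. Summing over $k$ and using (9), we find $D_0\le\|g_1\|^2$, $F_0\le G^2$ and

$$E\|u^j_{n+1}\|^2+\theta_jD_j\le\mu F_{j-1}\quad(1\le j\le q),\qquad F_j\le\theta_j^2D_j\quad(1\le j<q).$$

As $\mu=\theta_1\epsilon^2/4$, induction on $j$ gives $\mu F_{j-1}\le\theta_j4^{-j}\epsilon^2G^2$. Hence

$$\max\{E\|u^j_{n+1}\|^2,\ D_j\}\le4^{-j}\epsilon^2G^2\qquad(1\le j\le q).\tag{10}$$

The path $y_k=\sum_{j=0}^qu^j_k$ starts at $g_1$ and satisfies (6) with

$$\psi_k=\sum_{j=1}^{q-1}(1-\theta_j)u^j_k+u^q_k,\qquad\zeta_k=-\mu_k\theta_qu^q_k .$$

Moreover $\sum_k\mu_kE\langle A_ku^j_k,u^j_k\rangle\le D_j$, by (9) if $j<q$ and by $A_k\le I$ if $j=q$. So (7), the Minkowski and Cauchy–Schwarz inequalities, and (10) yield

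$$\|g_{n+1}-\bar g_{n+1}\|_2\le\sum_{j=1}^q\big(\|u^j_{n+1}\|_2+D_j^{1/2}\big)+\theta_q(TD_q)^{1/2}\le2\epsilon G.\qquad\square$$

*Proof of Proposition 3* We first build a deterministic system that stalls, and then hide it in random data.

*Step 1: parameters.* Take $J=q$, $\Gamma=1$, every $\mathcal T_j=\{1,\ldots,n\}$, and

$$K=\epsilon^2T/8,\qquad X=\epsilon^4T/2000,\qquad p=\lfloor X^\beta/\sqrt{12}\rfloor .$$

Since $T\le n$, (5) gives $T^\beta\ge10^6\epsilon^{-6}$, so $K\ge1$. Also $X^\beta\ge\epsilon^2T^\beta/45$, so $p\ge\epsilon^2T^\beta/315$. By (F) and (5),

$$N\le X,\qquad n/p\le X.\tag{11}$$

Here a time is good exactly when it is not thin. By Lemma 10 the thin times carry total gain at most $8X$. Hence $W\triangleq\sum_{i\text{ good}}\mu_i\ge T/2\ge K$.

*Step 2: a deterministic system.* Put $\ell_i=K\mu_i/(2W)$ for good $i$ and $\ell_i=0$ otherwise. Let $\rho_1=\frac12$ and $\rho_{i+1}=\rho_i-\ell_i/K$, so that $\rho_{n+1}=0$. For good $i$ put

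$$x_i=\tfrac12(\rho_i+\rho_{i+1}-\ell_i),\qquad x_i'=x_i+\ell_i .$$

These numbers lie in $[-1,1]$. Let $y_k(v)$, for $v\ne o$ and $k\le n+1$, be the values that Lemma 11 constructs from them.

Now allow all letters up to $n'$ in (H), and give the additional words the value $0$. Add one further coordinate $\partial$. Set $y_k(o)=\sqrt K\rho_k$, and choose $y_k(\partial)>0$ so that $\|y_k\|^2=K/4+2N$. By Lemma 11(i) and (iii),

$$y_k(\partial)^2\ge N,\qquad y_1(\partial)^2=2N,\qquad y_{n+1}(\partial)\ge\sqrt K/2 .\tag{12}$$

Let the *hub* $H_k$ consist of $\partial$ and the words of length $q$ that are free at time $k$. The hub and the $k$-pairs partition the coordinates.

For $k\le n$, the passage from $y_k$ to $y_{k+1}$ preserves the norm on each $k$-pair. For $\{o,(k)\}$ this follows from the choice of $x_k$ and $x_k'$, and on the other pairs the two values are interchanged. The norm on $H_k$ is therefore preserved too. Let $R_k$ be a reflection, or the identity, taking $y_k|_{H_k}$ to $y_{k+1}|_{H_k}$. For $n<k\le n'$ let $R_k=I$.

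Let $\hat M_k$ interchange the two coordinates of every $k$-pair and act as $R_k$ on $H_k$. Define

$$\hat A_k=\tfrac12S(I-\hat M_k)S,\qquad\hat g_{k+1}=(I-\mu_k\hat A_k)\hat g_k,\qquad\hat g_1=\tfrac12\sqrt K\,e_o .$$

We bound the cost of $y$ for this system. Write $\Delta y=y_{k+1}-y_k$. Conservation of the norm on $H_k$, together with (12) and Lemma 11(iii), gives

$$|\Delta y(\partial)|\le\frac1{2\sqrt N}\Big|\sum_{v\in H_k\setminus\{\partial\}}\Delta y(v)\,\big(y_k(v)+y_{k+1}(v)\big)\Big|\le\big\|\Delta y|_{H_k\setminus\{\partial\}}\big\| .$$

By (8) and Lemma 11(iv), the hubs and the pairs not containing $o$ thus cost at most $4n/p$ in total.

On the pair $\{o,(i)\}$ we have $\hat A_i=\frac12aa^T$ with $a=(K^{-1/2},-1)^T$. If $i$ is good, then $\Delta y=-\ell_ia$ and $0\le\langle a,y_i\rangle\le\ell_i$ on this pair. So (6) holds with $\langle a,\psi_i\rangle=\langle a,y_i\rangle-2\ell_i/\mu_i$, at cost at most $2\ell_i^2/\mu_i$. These costs sum to at most $K^2/(2W)\le K^2/T$. If $i$ is thin, we take $\psi_i=y_i$ on the pair, at cost at most $\mu_i/8$.

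By (7), (11) and (12),

$$\|\hat g_{n+1}-y_{n+1}\|^2\le7X+K^2/T\le\epsilon^2K/4 .$$

Hence $\hat g_{n+1}(\partial)\ge(1-\epsilon)\|\hat g_1\|$. The steps $n<k\le n'$ leave this coordinate unchanged.

*Step 3: random data.* Let $V$ consist of $\partial$ and the non-empty words, and put $|\partial|=q$. Let $\mathbb G$ be the multiplicative group of sign vectors $c$ with one coordinate $c[v]$ for each $v\in V$ and one coordinate $c[k]$ for each time $k\le n'$. Take independent uniform elements $\gamma_1,\ldots,\gamma_q\in\mathbb G$ and, independently, fair signs $\eta_v$ for $v\in V$. Put $\eta_o=1$ and $\chi=\gamma_1\cdots\gamma_q$. As in secret sharing, any $q-1$ of the $\gamma_j$ are jointly independent of $\chi$.

Define a symmetric matrix $M_k$, indexed by $\{o\}\cup(V\times\mathbb G)$, by the following entries and zeros elsewhere.

- *Level 1.* Between $o$ and $((k),c)$ the entry is $\eta_{(k)}1\{c=\gamma_1\}$.
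- *Level $j$, for $2\le j\le q$.* For a $k$-pair with $|vk|=j$, the entry between $(v,c)$ and $(vk,c')$ is $\eta_v\eta_{vk}1\{c'=c\gamma_j\}$.
- *Hub.* For $u,v\in H_k$, the entry between $(u,c)$ and $(v,c)$ is $(c\chi)[k]\,(c\chi)[u]\,(c\chi)[v]\,\eta_u\eta_vR_k(u,v)$.

The orthonormal vectors $e_o$ and $\eta_ve_{(v,\gamma_1\cdots\gamma_{|v|})}$, $v\in V$, span a subspace invariant under $S$ and every $M_k$. In this basis $M_k$ acts as $\hat M_k$.

Let $U$ be an independent Haar distributed orthogonal matrix fixing $e_o$. It commutes with $S$. Put

$$A_k=\tfrac12S(I-UM_kU^T)S\quad(k\le n'),\qquad b_k=0,\qquad h_1=e_o .$$

For $k>n'$ use independent copies of $A_1$. Step 2 shows that $\|g_{n'+1}\|\ge1-\epsilon$ for every outcome.

The matrix $M_k$ interchanges $e_o$ with a unit vector orthogonal to it and annihilates $|\mathbb G|-1$ further coordinates. On the remaining coordinates it is symmetric and orthogonal. Its trace there is zero, because $\sum_c(c\chi)[k]=0$. Thus all realizations of all the $M_k$ are conjugate under orthogonal matrices fixing $e_o$. It follows that the $A_k$ are identically distributed and that $0\le A_k\le I$.

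*Step 4: multiplicativity.* Consider a product of at most $2q$ of the listed entries in which some time occurs in exactly one factor. We show that it has mean zero. One of three cases applies.

(a) *Some level $j$ does not occur.* Then $\chi$ is uniform and independent of $\eta$ and of the $\gamma_l$ with $l\ne j$. Given those $\gamma_l$, the variables $\chi[k]$, $\chi[v]\eta_v$ and $\eta_v\eta_{vk}$ are independent fair signs. The distinguished factor contains one of them which no other factor contains.

(b) *Some level $j$ occurs exactly once.* Reversing $\eta_v$ for all $v$ with $|v|\ge j$ reverses the sign of the product.

(c) *Every level occurs at least twice.* Then there is no room for a hub entry. The sign $\eta_v\eta_{vk}$ of the distinguished factor is independent of everything else in the product.

In particular $EM_k=0$. So $A_*=S^2/2$, whose least eigenvalue is $1/(2K)=4/(\epsilon^2T)$. Conditioning on $U$ gives (C3).

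Finally, split $M_k$ into its $q$ levels and its hub part. Each part has norm at most one. For each part, the law of the sequence indexed by $k$ is unchanged when its terms are multiplied by arbitrary signs. Khintchine's inequality, applied to each part given $U$, yields (2) for all $\delta$. The independent terms with $k>n'$ are handled by symmetrization. $\square$

*Proof of Corollary 4* Take $T=2\kappa$, $n=\lceil144T^{1+\beta}\rceil$ and $\mu_k=T/n$. By (4), $\|g_{n+1}\|_2\le e^{-2}+\frac13<\frac12$. This gives the upper bound.

Conversely, suppose $\mu_1,\ldots,\mu_{n'}$ halve the error throughout $\mathcal M_q(\kappa)$. The scalar problem $A_k=1/\kappa$ shows that their sum is at least $\kappa/2$. Let $n\le n'$ be the first time at which the partial sum $T$ reaches $\kappa/2$. Then $T/36\le\kappa$, so by Proposition 3 condition (5) must fail for $\epsilon=\frac13$. Hence $n'>3^{-6}10^{-6}(\kappa/2)^{1+\beta}$. $\square$

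*Proof of Corollary 5* Note that $\beta/(1+\beta)=1/(2^{q+1}-1)$. If $\alpha$ is smaller than this, then for each $\epsilon$ condition (5) holds for some $n$. Proposition 3 then applies for every $n'$, with $\kappa$ independent of $n'$.

Suppose $\alpha$ is larger. Let $\Psi_i$ and $\bar\Psi_i$ be the products of $I-\mu_kA_k$ and of $I-\mu_kA_*$ over $2^i\le k<\min(2^{i+1},n)$. All these matrices are contractions. Telescoping, and applying (4) to each block, gives

$$\|g_n-\bar g_n\|_2\le\sum_i\|(\Psi_i-\bar\Psi_i)\bar g_{2^i}\|_2\le4\sqrt\mu\sum_{i\ge0}2^{-i(\alpha-(1-\alpha)\beta)/2}.$$

The series converges, and $\bar g_n\to0$ uniformly on $\mathcal M_q(\kappa)$. $\square$

Proposition 6 needs one more definition.

**(J)** Let $J=t-1$. Give the times $1,\ldots,n$ independent *types*, uniform on $\{0,\ldots,t\}$, and let $\mathcal T_j$ be the set of times of type $j$. Given the types, a *scheme* is a finite multigraph whose vertices are the words and some further vertices called *sites*. Every $k$-pair is an edge labelled $k$. Every word of length $t-1$ has, for each $k\in\mathcal T_{t-1}$, one edge labelled $k$ to a site. There are no other edges. We require that edges with the same label be disjoint, and that the edges carrying any $t$ labels form a forest. The *system of the scheme* is

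$$\hat g_{k+1}=(I-\mu_k\hat A_k)\hat g_k,\qquad\hat g_1=e_o,\qquad\hat A_k=\tfrac12\sum_{uv\text{ labelled }k}S(e_u-e_v)(e_u-e_v)^TS .$$

Lemma 13 of Section 5 transfers lower bounds on $P(\|\hat g_{n+1}\|\ge a)$ to the class $\mathcal I_t(16(t+1)K)$, with an arbitrarily small loss of probability.

*Proof of Proposition 6* (ii) Take $K=1$ and give every edge leaving a word of length $t-1$ its own site. This scheme is a tree. With probability $(t+1)^{-t}$ the times $1,\ldots,t$ have types $0,\ldots,t-1$. The site joined to $(1,\ldots,t-1)$ by the label $t$ then receives the value $2^{-t}\mu_1\cdots\mu_t$ and keeps it. Apply Lemma 13.

(i) Put

$$f=1/(t2^{t+3}),\qquad K=\kappa/(16t+16),\qquad\Gamma=2t+2,\qquad p=\big\lfloor K^f/\sqrt{24(t+1)}\big\rfloor .$$

Note that $\kappa^f\le2K^f$. If $p=0$, the hypothesis gives $n\le\kappa/10$, and the scalar problem $A_k=1/\kappa$ suffices. Otherwise (F) and the hypothesis give

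$$N\ge72,\qquad N^{8t}\le K,\qquad n\le10^{-5}Kp .\tag{13}$$

Suppose $i$ is not thin, and let $Z=w(I_j^\pm(i)\cap\mathcal T_j)$. Then $EZ\ge2m_j$ and $\operatorname{Var}Z\le pEZ$. So $P(Z<m_j)\le2p/m_j$ by Chebyshev's inequality. These probabilities sum over $j$ and both signs to at most $4/p$. With Lemma 10 this gives

$$E\sum_{i\in\mathcal T_0,\ i\text{ not good}}\mu_i\le10n/p+2N .$$

Take the scheme and the values $y_k$ of Lemma 12, and set $y_k(o)=\sqrt K$. By (8) and Lemma 11(iv), the edges not containing $o$ cost at most $4n/p$. On the edge $\{o,(i)\}$ take $\psi_i=y_i$. This costs nothing if $i$ is good and $\mu_i/2$ otherwise. By (7) and (13),

$$E\|\sqrt K\hat g_{n+1}-y_{n+1}\|^2\le\frac K{36N}+\frac{9n}p+N\le\frac K{1000}.$$

Markov's inequality gives $P(\|\hat g_{n+1}\|\ge0.9)\ge0.9$. Apply Lemma 13. $\square$

*Proof of Corollary 7* By Corollary 4, $n_q(\kappa)=O(\kappa)$ exactly when $\beta_q\log\kappa=O(1)$. The sufficient condition on $t$ follows from $\tilde n_t\le n_{\lfloor t/2\rfloor}$. If $\tilde n_t(\kappa)\le C\kappa$, then Proposition 6(i) gives $\log\kappa\le t2^{t+3}\log(10^8Ct^{3/2})$, which implies the necessary condition. $\square$

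## 4 SUBSIDIARY RESULTS AND THEIR PROOFS

The first lemma is a form of the energy inequality of [6].

**Lemma 9** *If $0\le A_k\le I$ and (6) holds, then (7) holds.*

*Proof* The difference $x_k=y_k-g_k$ satisfies $x_{k+1}=x_k-\mu_kA_k(x_k-\psi_k)+\zeta_k$. The matrices $I-\mu_kA_k$ are contractions, so by linearity the $\zeta_k$ contribute at most $\sum_k\|\zeta_k\|$. We may therefore assume they vanish. Since $\mu_k^2A_k^2\le\mu_kA_k$,

$$\begin{aligned}\|x_{k+1}\|^2&\le\|x_k\|^2-2\mu_k\langle A_k(x_k-\psi_k),x_k\rangle+\mu_k\langle A_k(x_k-\psi_k),x_k-\psi_k\rangle\\&=\|x_k\|^2-\mu_k\langle A_kx_k,x_k\rangle+\mu_k\langle A_k\psi_k,\psi_k\rangle .\end{aligned}$$

Sum over $k$. $\square$

The next lemma is what allows arbitrary gain sequences.

**Lemma 10** *With definitions (F) and (G), $\sum_{i\text{ thin}}\mu_i\le6n/p+2N$.*

*Proof* Put $\mu_k=0$ outside $\{1,\ldots,n\}$. Suppose $w(I_j^+(i))<L_j$. We have $p\mu_k\le w_k+1$ and $p(L_{j-1}+1)\le L_j$. Hence

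$$p\sum_{k=i}^{i+L_j}\mu_k\le p(L_{j-1}+1)+w(I_j^+(i))+L_j\le3L_j .$$

The other sign is symmetric. So every thin time lies in an integer interval, contained in $[1-L_J,n+L_J]$, on which the average gain is at most $3/p$. A minimal subfamily of these intervals covering the thin times covers no point more than twice. The sum is therefore at most $6(n+2L_J)/p$. $\square$

Call a word $v\ne o$ *warm* at time $k$ if $y_k(v)$ and $y_{k+1}(v)$ are not both zero.

**Lemma 11** *Let $x_i,x_i'\in[-1,1]$ be given for good $i$, and put $x_i=x_i'=0$ for the other $i\in\mathcal T_0$. There are values $y_k(v)\in[-1,1]$, for $v\ne o$ and $1\le k\le n+1$, with the following properties.*

*(i) $y_1(v)=y_{n+1}(v)=0$, $y_i((i))=x_i$ and $y_{i+1}((i))=x_i'$.*

*(ii) Step $k$ interchanges the two values on each $k$-pair not containing $o$. A word which is neither free at time $k$ nor in a $k$-pair keeps its value.*

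*(iii) At most $N$ words are warm at any one time. For each $i$, at most $N$ couples $(v,k)$ have $v$ warm at time $k$ with first letter $i$, and they all satisfy $|k-i|\le L_J$.*

*(iv) $\displaystyle\sum_{k\le n}\ \sum_{v\ne o\text{ free at }k}|y_{k+1}(v)-y_k(v)|^2/\mu_k\le2n/p$.*

*If all the $x_i$ and $x_i'$ lie in $\{0,1\}$, then all values lie in $\Theta\triangleq\{0,1/m_J,2/m_J,\ldots,1\}$.*

*Proof* We use induction on the length $j$ of $v$. Let $l$ be its last letter. If $j=1$, then $y_l(v)$ and $y_{l+1}(v)$ are prescribed by (i). If $v=ul$ with $u\ne o$, put $y_l(v)=y_{l+1}(u)$ and $y_{l+1}(v)=y_l(u)$.

Extend forwards from $l+1$ and backwards from $l$ as follows. Across a step $k\in\mathcal T_j$, move the value towards zero by $w_k/m_j$, stopping at zero. Across any other step, leave it unchanged. This gives (ii). It also gives the last assertion, since $m_j$ divides $m_J$.

We claim that a word of length $j$ with first letter $i$ is warm at time $k$ only if $i$ is good and $|k-i|\le L_j$. By induction, such a word is never warm unless $i$ is good and its last letter is within $L_{j-1}$ of $i$. In that case the steps in $I_j^+(i)$ suffice to move its value by one, and so do those in $I_j^-(i)$. This proves the claim and (i).

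Put $\Pi_j=\prod_{a=1}^j(2L_a+1)$, so that $\Pi_j\le2^{-j}Q^{2^j-1}$. By the claim, at most $\Pi_{j-1}$ words of length $j$ with a given first letter are ever warm. Both counts in (iii) are therefore at most $\sum_{j=1}^J\Pi_j\le N$.

For a word of length $j$, the increments in (iv) have total absolute value at most $2$, and the one at time $k$ is at most $p\mu_k/m_j$ in absolute value. Since $\Pi_{j-1}/m_j\le2^{-j}p^{-2}$, the sum in (iv) is at most

$$\sum_{j=1}^Jn\,\Pi_{j-1}\frac{2p}{m_j}\le\frac{2n}p.\qquad\square$$

## 5 CONSTRUCTION OF $t$-WISE INDEPENDENT DATA

For exact independence we replace the hub by a stock of sites holding every value in $\Theta$. The sites are reused so sparingly that no $t$ labels reveal a cycle. The selection follows the familiar greedy construction of graphs of large girth.

**Lemma 12** *In the setting of (J), let $\Gamma=2t+2$ and assume (13). Fix the types, and take the values of Lemma 11 with $x_i=x_i'=1$ for good $i$. Then there are a scheme and an extension of the values to its sites with two properties. Step $k$ interchanges the values on each edge labelled $k$ not containing $o$, and changes nothing else. Moreover $\sum_{\text{sites }s}y_1(s)^2\le K/(36N)$.*

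*Proof* Start with $B=\lfloor K/N^2\rfloor$ *stock sites* for each value in $\Theta$. Their squared values sum to at most $m_JB\le K/(36N)$.

Let $|v|=t-1$ and $k\in\mathcal T_{t-1}$. If $v$ is not warm at time $k$, join it to a new site of value zero which is never used again. Otherwise call $(v,k)$ a *request* of the first letter of $v$. We serve the requests one at a time, in order of $k$. To serve $(v,k)$ is to join $v$ to a stock site holding $y_{k+1}(v)$, which then takes the value $y_k(v)$.

At any stage, call two letters *linked* if they differ by at most $2L_J$ or have already used a common site. To serve a request of $i$, choose a site with the right value such that

- it has been used fewer than $N^4$ times, and
- it has not been used by any letter within $t$ links of $i$, including $i$ itself.

By Lemma 11(iii), the second rule excludes all sites already used at time $k$. So edges with equal labels are disjoint.

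A choice is always possible. Each completed step only permutes the values on non-empty words and stock sites, the words start at zero, and at most $N$ words hold non-zero values. Hence at least $B-N$ stock sites hold the required value when step $k$ begins. The first rule excludes at most $nN/N^4\le K/(4N^2)$ sites. A letter is linked to at most $2N^5$ letters, itself included, so the second rule excludes at most $N(2N^5)^t\le N^{6t+1}$ sites. Since $K/N^2\ge N^{6t+2}$, some site remains.

Suppose the edges with some $t$ labels contain a cycle. The words form a tree, so the cycle visits a stock site and uses two labels of type $t-1$. If it also visited $o$, it would use labels of the types $0,\ldots,t-2$ as well, making $t+1$ labels. So it avoids $o$.

Identify all words with the same first letter. The cycle becomes a closed walk without repeated edges between letters and stock sites. This walk contains a cycle $i_1s_1i_2s_2\cdots i_ms_mi_1$ with distinct letters and distinct sites. If $m>t$, two of the edges $i_as_a$ with $a\le t+1$ have the same label, so their letters differ by at most $2L_J$. In either case we obtain a closed chain of at most $t+1$ links, at least one of which passes through a site.

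Consider the request on this chain that was served last. Its site had already been used by a letter within $t$ links of the requesting letter. This contradicts the second rule. $\square$

We now plant a scheme in random maps and use the second moment method.

**Lemma 13** *Suppose a scheme is given for each sequence of types. For all $a,\epsilon>0$ there is a problem in $\mathcal I_t(16(t+1)K)$ with*

$$P(\|g_{n+1}\|\ge a)\ge P(\|\hat g_{n+1}\|\ge a)-\epsilon .$$

*Proof* *The marginal law.* Take integers $R\ge8$ and $D\ge1$. Let $V_0=\{o\},V_1,\ldots,V_t$ be disjoint sets with $|V_j|=DR^j$ for $j\ge1$. Let $\pi$ be the law of $\xi=(j,F)$, where the type $j$ is uniform on $\{0,\ldots,t\}$. Given $j<t$, $F$ is a uniform map $V_j\to V_{j+1}$. Given $j=t$, it is a uniform map $V_t\to\{0,1\}$.

Put $A(\xi)=S\Lambda(\xi)S$, where

$$\langle\Lambda x,x\rangle=\tfrac12{\sum_{u\in V_j}}'(x_u-x_{F(u)})^2\quad(j<t),\qquad\langle\Lambda x,x\rangle=\sum_{u\in V_t}F(u)x_u^2\quad(j=t).$$

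The primed sum runs over those $u$ which are the only preimage of $F(u)$. Thus $\Lambda$ is an orthogonal projection.

Each $u$ is included with probability at least $\frac12$, and $(x-x')^2\ge x^2/2-x'^2$. So, given $j<t$, the form has mean at least $\frac18\|x|_{V_j}\|^2-\frac1{16}\|x|_{V_{j+1}}\|^2$. Given $j=t$, it has mean $\frac12\|x|_{V_t}\|^2$. Hence $EA(\xi)\ge I/(16(t+1)K)$. We shall take $A_k=A(\xi_k)$, $b_k=0$ and $h_1=e_o$.

*The planted law.* Define a law $\nu$ for $(\xi_1,\ldots,\xi_n)$ as follows. Draw the types. Choose a uniform injection $\phi$ of the vertices of their scheme, sending words of length $j$ into $V_j$ and sites into $V_t$. Direct each edge from $V_j$ to $V_{j+1}$. Draw the maps $F_k$ uniformly, subject to

$$F_k(\phi u)=\phi v\ \text{ for each edge }u\to v\text{ labelled }k,\qquad F_k(\phi s)=0\ \text{ for each site }s\text{ and }k\in\mathcal T_t.\tag{14}$$

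Let $C_0$ bound the number of vertices in the finitely many schemes. With probability at least $1-nC_0/R$, no $F_k$ sends a point outside the range of $\phi$ into that range. On this event the coordinates in the range evolve exactly as the system of the scheme. Fix $R$ so that the exceptional probability is below $\epsilon/2$.

*Any $t$ samples are nearly independent.* Fix the types and a set $\Sigma$ of at most $t$ times. Let $C_\phi$ be the event that (14) holds for $k\in\Sigma$, and let $P_0$ be the law of independent uniform maps. The density of $(F_k)_{k\in\Sigma}$ with respect to $P_0$ has second moment

$$E\,\frac{P_0(C_\phi\cap C_{\phi'})}{P_0(C_\phi)P_0(C_{\phi'})},\tag{15}$$

where $\phi'$ is an independent copy of $\phi$.

Split (15) according to the partial bijection $\iota$ defined by $\phi(u)=\phi'(\iota u)$. The number of possibilities is bounded as $D\to\infty$. Suppose the domain of $\iota$ consists of $o$ and $m$ other vertices, which has probability $O(D^{-m})$. The ratio vanishes unless the domain is closed under following edges with labels in $\Sigma$, and $\iota$ respects those edges. In that case the edges form a forest on the domain, with $c$ components, say. They number $m+1-c$, so the ratio is $O(D^{m+1-c})$. The contribution to (15) is thus $O(D^{1-c})$, and only $c=1$ matters.

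Let $O$ be the set of vertices reachable from $o$ along directed edges with labels in $\Sigma$. A non-empty word has only one incoming edge. If $O$ contains a site, then $\Sigma$ consists of exactly one time of each type $0,\ldots,t-1$. That site then has only one edge with label in $\Sigma$, and $\Sigma$ contains no time of type $t$. So $O$ is the whole component of $o$, and no constraint of the second kind in (14) involves it.

Hence $c=1$ forces $\iota$ to be the identity on $O$. The ratio is then the product of the sizes of the sets $V_j$ receiving the vertices of $O\setminus\{o\}$. The probability of this case is at most $1+o(1)$ times the reciprocal of that product. Therefore (15) is at most $1+o(1)$.

Averaging over the types, we find that the marginal of $\nu$ on $\Sigma$ approaches $\pi^\Sigma$ in total variation as $D\to\infty$. Apply Lemma 14 below to the event $\{\|g_{n+1}\|\ge a\}$, taking first $H$ and then $D$ large. For $k>n$ use independent samples from $\pi$. $\square$

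It remains to pass from approximate to exact independence. For binary variables this is done by Alon, Goldreich and Mansour [2] and by O'Donnell and Zhao [10]. Our alphabet grows with $D$, so we need a bound that does not involve its size.

**Lemma 14** *Let $\pi$ be a probability with full support on a finite set $\mathcal X$, and let $\nu$ be a probability on $\mathcal X^n$. Suppose that for $|\Sigma|\le t$ the marginal of $\nu$ on $\Sigma$ is within $\eta$ of $\pi^\Sigma$ in total variation. Then for every event $\mathcal E$ and every $H>1$ there is a probability $\nu'$, whose marginals on these sets are exactly $\pi^\Sigma$, such that*

$$\nu'(\mathcal E)\ge\nu(\mathcal E)-3\cdot9^n\big(1/\log H+H\eta\big).$$

*Proof* Write $E_\pi$ for expectation under $\pi^n$, and put $C=3^n$. By linear programming duality, the largest possible value of $\nu'(\mathcal E)$ equals $E_\pi\Phi$ for some $\Phi\ge1_{\mathcal E}$ which is a sum of functions of at most $t$ coordinates. In particular $E_\pi\Phi\le1$.

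Let $\Phi_\Sigma\ge0$ be the conditional expectation of $\Phi$ under $\pi^n$ given the coordinates in $\Sigma$. The Hoeffding decomposition gives $\Phi=\sum_{|\Sigma|\le t}c_\Sigma\Phi_\Sigma$ with $\sum|c_\Sigma|\le C$.

The function $\varphi(x)=\sum_{|\Sigma|\le t}\pi^n(\Phi_\Sigma>x)$ has integral at most $C$ over $(0,\infty)$. So some $x\in[1,H]$ satisfies $x\varphi(x)\le C/\log H$. Put

$$\tilde\Phi=\sum_\Sigma c_\Sigma\min(\Phi_\Sigma,x),\qquad\mathcal B=\{\max_\Sigma\Phi_\Sigma>x\}.$$

Then $\tilde\Phi=\Phi$ off $\mathcal B$, and $|\tilde\Phi|\le Cx$ everywhere. Also $\pi^n(\mathcal B)\le\varphi(x)$ and $\nu(\mathcal B)\le\varphi(x)+C\eta$. Therefore

$$\begin{aligned}\nu(\mathcal E)&\le E_\nu\tilde\Phi+2Cx\,\nu(\mathcal B)\\&\le E_\pi\tilde\Phi+Cx\eta+2Cx\big(\varphi(x)+C\eta\big)\\&\le E_\pi\Phi+3Cx\varphi(x)+3C^2x\eta .\end{aligned}$$

The choice of $x$ completes the proof. $\square$
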